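\documentclass[11pt]{article}
\usepackage{times,natbib,amsthm,amsfonts,amsmath,amssymb,booktabs,fullpage,hyperref}
\setcitestyle{authoryear,round}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PIR}{\mathrm{PIR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{From Sharp Generalization Bounds for State Space Models\\ to Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State space models (SSMs) are the linear recurrences inside many long-range sequence architectures. Liu and Li bounded their generalization gap in terms of a variance-weighted norm of the kernel, at the rate $\log^{3/2}(Tn)/\sqrt n$ for $n$ sequences of length $T$. We study how far this rate can be improved. The answer depends on the state dimension $m$ and on the ratio $\kappa$ between the largest and smallest standard deviation of the input. We prove that the optimal rate is $\sqrt{\Lambda/n}$, where
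(1) $\Lambda=\min\{\log T,\ \log m+\log\log(\kappa T)\}$ for real eigenvalues;
(2) $\Lambda=\min\{\log T,\ \log m+\log\log T+\log\kappa\}$ for complex eigenvalues, once $m\ge(\log\kappa)^{1+\gamma}$ for a fixed $\gamma>0$.
In both cases every learning algorithm needs of order $\Lambda$ samples, so at equal norm and dimension complex SSMs can require exponentially more data than real ones. We trace this separation to private information retrieval (PIR): if SSMs with $q$ frequencies generalize slowly, then there is an efficient $q$-server PIR scheme.
\end{abstract}

\section{Introduction}

A state space model maps an input signal to an output through a linear differential equation with an $m$-dimensional state. Such layers underlie S4 \citep{s4}, whose state matrix has complex eigenvalues, and Mamba \citep{mamba}, whose input-dependent recurrence has real ones. They are applied to very long sequences, so it matters how the number of training samples must grow with the length $T$.

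\citet{liu} proposed to measure an SSM by the $L^1$ norm of its kernel, weighted by the standard deviation of the input at each time. They proved a generalization bound in terms of this measure and used it to design an initialization and a regularizer. Their bound suggests that, once the norm has been weighted, the variance of the input has no further role, and neither does the spectrum of the model.

We show that both still have a role, and that they interact. If the variance is constant in time, real and complex SSMs have the same worst-case rate. If it varies by a factor polynomial in $T$ and $m=\lceil\log^2T\rceil$, then real SSMs of bounded measure can be learned from $\Theta(\log\log T)$ samples, while complex ones need $\Theta(\log T)$. Our contributions are the following.
\begin{itemize}
\item We prove a generalization bound that improves the one of \citet{liu} under the same assumption on the data. For SSMs with $q$ distinct frequencies, its complexity term is at most the logarithm of the size of a database that $q$ servers can serve privately with little communication.
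\item For real eigenvalues, which correspond to a single server, we give a matching lower bound for every state dimension, length and variance range.
\item For complex eigenvalues, we give a matching lower bound when the number of frequencies is slightly more than logarithmic in the variance range. For fewer frequencies we do not determine the rate. We show that seven states already separate the complex case from the real one, and we relate the remaining gap to open problems on PIR and matching vectors.
\end{itemize}

\section{Related Works}

\textbf{Generalization of SSMs.}
The closest work is \citet{liu}, which gives no lower bound. VC bounds for linear recurrences grow at least linearly in the state dimension \citep{dasgupta}. \citet{racz} obtain length-independent bounds for deep SSMs when the inputs have bounded total energy. \citet{honar} obtain them for selective SSMs with a stability margin, and prove lower bounds when stability fails. Recent work covers PAC-Bayesian bounds for stochastic linear systems \citep{petreczky} and minimax rates for selective models on fractional Brownian inputs \citep{xodarev}. We assume neither bounded energy nor a stability margin. We know of no earlier sharp rate that accounts for the variance range.

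\textbf{Real and complex eigenvalues.}
Complex eigenvalues are known to help with storing inputs and with expressing a given linear map \citep{orvieto,ranmilo}. Our results quantify a statistical cost.

\textbf{Sensitivities of exponential sums.}
Our upper bound uses a truncated form of the total sensitivity of \citet{langberg}. For exponential sums, sensitivities have been bounded under the uniform weight \citep{borwein,chenprice} and under Gaussian and Laplace weights \citep{erdelyi}. Here the weight is the standard deviation of the input, and it is arbitrary.

\textbf{Private information retrieval.}
PIR was introduced by \citet{chor}. Schemes and codes based on matching vectors were developed by \citet{yekhanin}, \citet{efremenko}, \citet{dgy} and \citet{dvirgopi}. We borrow their random shift of the queries, the use of derivatives as answers \citep{woodruff}, and the vector families of \citet{grolmusz} and \citet{dgy}. The smallest communication known to us for one round, $N$ bits and a constant number of servers is $(\log N)^{O(\log\log N)}$ \citep{psm}.

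\section{Preliminaries}

Section \ref{sec:setup} fixes the setting, and Section \ref{sec:motivation} explains why the variance can matter after the norm has been weighted.

\subsection{SSMs and the generalization measure}\label{sec:setup}

An SSM $\theta=(\mathbf C,\mathbf A,\mathbf B)$, with $\mathbf A\in\R^{m\times m}$ and $\mathbf B,\mathbf C^\top\in\R^m$, has kernel and output
\[
\rho_\theta(t)=\mathbf Ce^{\mathbf At}\mathbf B,\qquad f_\theta(x)=\int_0^T\rho_\theta(t)\,x(T-t)\,dt .
\]
Throughout, $T\ge16$. The imaginary parts of the eigenvalues of $\mathbf A$ are called its \emph{frequencies}. For $1\le q\le m$, let $\Theta_{m,q}$ be the set of systems whose eigenvalues have negative real parts and which have at most $q$ distinct frequencies, all in $[-T,T]$. Since $\mathbf A$ is real, $\Theta_{m,1}$ consists of all stable systems with real eigenvalues.

The input $x$ is a random process with continuous mean $\mu(t)$ and continuous variance $K(t,t)>0$. The label $y\in[-1,1]$ is a functional of $x$. Let $R_x(\theta)=\E(f_\theta(x)-y)^2$, and let $R_n(\theta)$ be the corresponding average over $n$ independent samples. We index the data by the lag $t$:
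\[
v(t)=\sqrt{K(T-t,T-t)},\qquad z(t)=\frac{x(T-t)-\mu(T-t)}{v(t)} .
\]
The data have \emph{variance range at most $\kappa$} if $\max v\le\kappa\min v$ on $[0,T]$. The following assumption is that of \citet{liu}.

\begin{assumption}\label{ass}
There are $\sigma,L,H>0$ such that almost surely $|z(s)-z(t)|\le L|s-t|^H$ for all $s,t\in[0,T]$, and $P(|z(t)|\ge u)\le2e^{-u^2/2\sigma^2}$ for all $t\in[0,T]$ and $u>0$.
\end{assumption}

Their generalization measure is
\[
\psi(\Theta)=\sup_{\theta\in\Theta}\int_0^T|\rho_\theta(t)|v(t)\,dt+\sup_{\theta\in\Theta}\Big|\int_0^T\rho_\theta(t)\mu(T-t)\,dt\Big|,
\]
and their Theorem 1 states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\sup_{\theta\in\Theta}|R_x(\theta)-R_n(\theta)|\le(\psi(\Theta)+1)^2\cdot O\big(\log^{3/2}(Tn/\delta)/\sqrt n\big).
\end{equation}
We write $\Theta_{m,q}(R)=\{\theta\in\Theta_{m,q}:\psi(\{\theta\})\le R\}$, so that $\psi(\Theta_{m,q}(R))\le2R$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

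\subsection{Motivation: regression with unequal variances}\label{sec:motivation}

Consider a linear model $\sum_{t=1}^T\rho_tx_t$ with $x_t=v_tz_t$, under the constraint $\sum_t|\rho_t|v_t\le1$. Substituting $\rho_t'=\rho_tv_t$ gives the ordinary $\ell_1$ ball. The variances disappear, and the worst-case rate is $\sqrt{\log T/n}$, because the model can single out any of $T$ independent coordinates.

This substitution is not available for SSMs, since $\rho_\theta v$ is usually not the kernel of a small system. The question becomes how many lags the products $\rho_\theta v$ can single out. Suppose that $v$ is large near $t_1,\dots,t_N$ and small elsewhere. To single out $t_j$, a kernel has to nearly vanish at the other $N-1$ lags. Suppose a kernel $\sum_{a=1}^qc_ae^{\ii\omega_at}$ equals $1$ at $t_j$ and $0$ at the others. Then for any bits $b_1,\dots,b_N$ and any $u$,
\begin{equation}\label{eq:idea}
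\sum_{a=1}^qc_aF(u+\omega_a)=e^{\ii ut_j}b_j,\qquad\text{where }F(\omega)=\sum_{k=1}^Nb_ke^{\ii\omega t_k}.
\end{equation}
So $b_j$ can be recovered from $q$ values of $F$, and a random $u$ hides $j$ from anyone who sees only one of the $q$ arguments.

\textbf{Private information retrieval.}
In a $q$-server PIR scheme, each server holds the same database $b\in\{0,1\}^N$. A user with an index $j$ sends one random query to each server and receives an answer that is a function of that query and $b$. Messages have fixed lengths. The user must always recover $b_j$, and the law of each single query must not depend on $j$. Let $\PIR_q(s)$ be the largest $N$ for which this is possible with at most $s$ bits exchanged with each server. Downloading the database shows that $\PIR_q(s)\ge\lfloor s\rfloor$. With one server, a query that is possible for one index is possible for all, so its answer determines the database. Hence
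\begin{equation}\label{eq:one}
\PIR_1(s)=\lfloor s\rfloor .
\end{equation}

\section{Main results}

We state the upper bound in Section \ref{sec:upper}. Lower bounds for real and complex eigenvalues follow in Sections \ref{sec:real} and \ref{sec:complex}.

\subsection{A generalization bound through private information retrieval}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0\ge1$ with the following property. Let the data satisfy Assumption \ref{ass} and have variance range at most $\kappa$. Put $\ell=m\log(2m)+\log(\kappa T)$ and
\begin{equation}\label{eq:Lambda}
\bar\Lambda=\min\big\{\log T,\ \ \log(\kappa m\log T),\ \ \log\PIR_q(C_0\ell^2)\big\}.
\end{equation}
Then for every $\Theta\subseteq\Theta_{m,q}$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
\sup_{\theta\in\Theta}|R_x(\theta)-R_n(\theta)|\le C(\psi(\Theta)+1)^2\left(\sqrt{\frac{\bar\Lambda+\log(1/\delta)}n}+\frac{\bar\Lambda+\log(1/\delta)}n\right),
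\end{equation}
where $C$ depends only on $\sigma,L,H$. If the last entry of \eqref{eq:Lambda} is omitted, no condition on the eigenvalues is needed.
\end{theorem}

Appendix \ref{app:upper} contains the proof.

\textbf{Proof sketch.}
Each system defines a probability measure on the lags, with density proportional to $|\rho_\theta|v$. If one measure of mass $S$ nearly dominates all of these, the gap is of order at most $\sqrt{\log S/n}$. We build such a measure greedily. If the construction takes many steps, it produces many kernels and lags for which the matrix $(\rho_j(t_k))$ is nearly diagonal. We then approximate each kernel by $q$ pure oscillations with polynomial coefficients. This removes the decay rates, which would otherwise reveal the index to the servers. A discrete form of \eqref{eq:idea} now gives a PIR scheme, and so bounds the number of steps.

\textbf{Comparison with the earlier bound.}
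The first entry of \eqref{eq:Lambda} already implies \eqref{eq:old}. For $n\ge\log(T/\delta)$ it replaces $\log^{3/2}(Tn/\delta)$ by $\log^{1/2}(T/\delta)$. The second entry shows that, for fixed $m$ and $\kappa$, the length enters only through $\log\log T$. These two entries follow from standard tools. The third is the main part of the theorem.

\subsection{Lower bounds for real eigenvalues}\label{sec:real}

Our lower bounds concern both uniform convergence and arbitrary learning algorithms. Below, $c_1>0$ is an absolute constant, fixed in Appendix \ref{app:real}.

\begin{definition}\label{def}
A number $\Lambda>0$ is \emph{attainable} for $(m,q,T,\kappa)$ if there is a centered input process, with variance range at most $\kappa$ and satisfying Assumption \ref{ass} with $(\sigma,L,H)=(2,\pi,1)$, for which both statements hold.
\begin{enumerate}
\item[(G)] With the label $y=0$, for all $R>0$ and $n\ge1$,
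\[
\E\sup_{\theta\in\Theta_{m,q}(R)}|R_x(\theta)-R_n(\theta)|\ge c_1R^2\min\big\{1,\sqrt{\Lambda/n}\big\}.
\]
\item[(L)] Let $1\le n\le\Lambda$. For every algorithm that maps $n$ samples to a predictor, which need not be an SSM, there is a label functional such that some $\theta\in\Theta_{m,q}(1)$ has risk at most $1/200$, while the algorithm has expected risk at least $1/4$.
\end{enumerate}
\end{definition}

Integrating \eqref{eq:new} over $\delta$ and comparing with (G) shows that every attainable $\Lambda$ is $O(\bar\Lambda)$. We call Theorem \ref{thm:upper} \emph{sharp} when $c\bar\Lambda$ is attainable. In that case the worst-case expected gap has order $R^2\sqrt{\bar\Lambda/n}$ for all $R\ge1$ and $n\ge\bar\Lambda$. Moreover, the number of samples needed to reach a small constant excess risk over $\Theta_{m,q}(1)$ has order $\bar\Lambda$.

\begin{theorem}\label{thm:real}
For all $m\ge1$, $T\ge16$ and $\kappa\ge1$, the number
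\[
c\cdot\min\{\log T,\ \log m+\log\log(\kappa T)\}
\]
is attainable for $(m,1,T,\kappa)$. Consequently Theorem \ref{thm:upper} is sharp for real eigenvalues.
\end{theorem}

Appendix \ref{app:real} gives the proof, with one example for each of $T$, $m$ and $\kappa$. Assumption \ref{ass} places no limit on $\kappa$. Taking $\kappa=e^T$ shows that, under that assumption alone, $\sqrt{\log T/n}$ is the best possible rate in \eqref{eq:old}, even for a single real state.

\subsection{Lower bounds for complex eigenvalues}\label{sec:complex}

\begin{theorem}\label{thm:complex}
Let $1\le q\le m$ and $\Delta=\log\min\{\kappa,T\}$. The following numbers are attainable for $(m,q,T,\kappa)$.
\begin{enumerate}
\item[(i)] $c_\gamma\min\{\log T,\ \log(\kappa m\log T)\}$, if $\gamma\in(0,1]$ and $q\ge\Delta^{1+\gamma}$. Hence Theorem \ref{thm:upper} is sharp in this range.
\item[(ii)] $c\min\{q,\ \Delta/\log\Delta\}$, if $\Delta\ge16$.
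\item[(iii)] $c_r(\log\Delta)^r/(\log\log\Delta)^{r-1}$, if $\Delta\ge16$, $r\ge2$ is an integer and $q\ge2^{r+1}-1$.
\end{enumerate}
\end{theorem}

The proof, in Appendix \ref{app:complex}, writes one vector in the digits of a lag and another in the digits of a frequency. The phase of the kernel at that lag is then close to their inner product. All frequencies used are at most $\pi/2$, so the examples do not rely on fast oscillation.

Table \ref{tab} shows the case $\kappa=T$. By (ii), the complexity grows at least linearly with the number of frequencies, up to $\Delta/\log\Delta$. By Theorem \ref{thm:real}, it grows only logarithmically with the number of real eigenvalues.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & Real eigenvalues & Complex eigenvalues\\
\midrule
$\kappa=1$, $m\le T$ & $\Theta(\log m+\log\log T)$ & $\Theta(\log m+\log\log T)$\\
$\kappa=T$, $m=7$ & $\Theta(\log\log T)$ & $\Omega\big((\log\log T)^2/\log\log\log T\big)$\\
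$\kappa=T$, $m=\lceil\log^2T\rceil$ & $\Theta(\log\log T)$ & $\Theta(\log T)$\\
$\kappa$ unrestricted, any $m$ & $\Theta(\log T)$ & $\Theta(\log T)$\\
\bottomrule
\end{tabular}
\caption{The quantity $\Lambda$ in the optimal rate $\sqrt{\Lambda/n}$, for large $T$.}\label{tab}
\end{table}

\textbf{The gap for a constant number of frequencies.}
For fixed $m$ and $\kappa=T$, our lower bounds are powers of $\log\log T$, and our explicit upper bound is $\log T$. A large improvement of either would have consequences outside learning theory. For $S\subseteq\Z_M\setminus\{0\}$, an \emph{$S$-matching family} of size $N$ consists of vectors $u_j,u_j'\in\Z_M^d$, $1\le j\le N$, with $\langle u_j,u_j'\rangle=0$ and $\langle u_j,u_k'\rangle\in S$ for $j\ne k$.

\begin{proposition}\label{prop}
Fix $a>0$.
\begin{enumerate}
\item[(a)] Suppose that, for some fixed $m$, the number $(\log T)^a$ is attainable for $(m,m,T,T)$ for arbitrarily large $T$. Then for infinitely many $N$ there is an $m$-server PIR scheme for $N$ bits with communication $O((\log N)^{2/a})$.
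\item[(b)] Suppose that \eqref{eq:new} holds with $O((\log T)^a)$ in place of $\bar\Lambda$ whenever $m=q=11$ and $\kappa=T$. Then every matching family in $\Z_6^d$ has size $\exp(O(d^{2a}))$.
\end{enumerate}
\end{proposition}

See Appendix \ref{app:prop} for the proof. To our knowledge, the conclusion of (a) is open for every $a>0$, and that of (b) is open for small $a$.

\section{Discussions}

We have found the optimal rate that can accompany the measure of \citet{liu} for real eigenvalues, and for complex eigenvalues with at least $(\log\kappa)^{1+\gamma}$ frequencies. The variance range costs $\log\log\kappa$ in the first case and $\log\kappa$ in the second. The rate for few frequencies remains open. The link with PIR is not an equivalence: slow generalization gives a PIR scheme, but in the other direction we only embed schemes of matching vector type. Our results concern one linear layer and worst-case variance profiles. The profiles in Theorem \ref{thm:complex} consist of carefully placed peaks, and we do not claim that they occur in natural data.

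\appendix

\section{Proof for Theorem \ref{thm:upper}}\label{app:upper}

Divide the lags into \emph{cells} $I_k=[k,k+1)\cap[0,T]$, $0\le k<\lceil T\rceil$. Let $\nu_\theta$ be the probability measure on $[0,T]$ with density proportional to $|\rho_\theta|v$, and put $\nu_\theta=0$ if $\rho_\theta=0$. Set $\eta=1/\log T$. A nonnegative vector $w$ is an \emph{envelope} if
\[
\sum_k(\nu_\theta(I_k)-w_k)_+\le\eta\qquad\text{for all }\theta\in\Theta .
\]
Its \emph{mass} is $\sum_kw_k$. The proof uses five lemmas. The first is a change of measure, similar to those behind maximal leakage bounds \citep{esposito}. Write $\beta(p)=\sqrt{p/n}+p/n$.

\begin{lemma}\label{lem:env}
If there is an envelope of mass $S$, then with probability at least $1-\delta$,
\[
\sup_{\theta\in\Theta}|R_x(\theta)-R_n(\theta)|\le C(\psi(\Theta)+1)^2\beta(p),\qquad p=2+\log\frac{S+2}\delta,
\]
where $C$ depends only on $\sigma,L,H$.
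\end{lemma}

\begin{proof}
Constants in this proof may depend on $\sigma,L,H$. Add two points $*,\dagger$ to the set of lags, each forming its own cell, with $z(*)=1$, $z(\dagger)=y$ and $w_*=w_\dagger=1$. Let $\E_n$ denote the sample average, and put
\[
Z(s,t)=(\E_n-\E)[z(s)z(t)],\qquad Z_{kl}=\sup_{s\in I_k,\,t\in I_l}|Z(s,t)| .
\]

We first show that $\|Z_{kl}\|_{p'}\le C\beta(p')$ for every $p'\ge2$. Bernstein's inequality gives $\|(\E_n-\E)W\|_{p'}\le C\beta(p')$ when $W$ has sub-exponential norm at most $1$. The product $z(s)z(t)$ has sub-exponential norm at most $C$. If $s$ and $t$ move by at most $h$ within their cells, its increment has sub-exponential norm at most $Ch^H$. Apply dyadic chaining to the continuous process $Z$ on $I_k\times I_l$. Level $j$ has at most $4^j$ links. Bounding their maximum in $L^{p'+j}$ gives
\[
\|Z_{kl}\|_{p'}\le C\sum_{j\ge0}4^{j/(p'+j)}2^{-jH}\beta(p'+j)\le C\beta(p'),
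\]
since $\beta(p'+j)\le(1+j)\beta(p')$. There are at most $T+3$ cells. Taking $p'=p+\log T$ therefore yields
\begin{equation}\label{eq:max}
\big\|\max_{k,l}Z_{kl}\big\|_p\le(T+3)^{2/p'}C\beta(p')\le C\beta(p)\log T .
\end{equation}

The residual $f_\theta(x)-y$ is the integral of $z$ against a signed measure. This measure has density $\rho_\theta v$ on $[0,T]$, mass $\int\rho_\theta(t)\mu(T-t)\,dt$ at $*$, and mass $-1$ at $\dagger$. Let $a_k=\nu_\theta(I_k)$ and $a_*=a_\dagger=1$. Expanding the square,
\[
|R_x(\theta)-R_n(\theta)|\le(\psi(\Theta)+1)^2\sum_{k,l}a_ka_lZ_{kl}.
\]
Put $a_k'=\min\{a_k,w_k\}$. Then $\sum a_k\le3$ and $\sum(a_k-a_k')\le\eta$. By H\"older's inequality,
\[
\sum_{k,l}a_ka_lZ_{kl}\le\sum_{k,l}a_k'a_l'Z_{kl}+6\eta\max_{k,l}Z_{kl}
\le9\Big(\sum_{k,l}w_kw_lZ_{kl}^p\Big)^{1/p}+6\eta\max_{k,l}Z_{kl}=:Y.
\]
The variable $Y$ does not depend on $\theta$. By \eqref{eq:max}, $\|Y\|_p\le C((S+2)^{2/p}+1)\beta(p)\le C\beta(p)$. Finally, $P(Y>e\|Y\|_p)\le e^{-p}\le\delta$.
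\end{proof}

The measures $\nu_\theta$ do not change when $v$ is multiplied by a constant. In the next two lemmas we therefore assume $1\le v\le\kappa$. The first of them uses the shift argument of \citet{borwein}.

\begin{lemma}\label{lem:nik}
Any set of systems of dimension $m$ has an envelope of mass at most $3+2\kappa m\log T$.
\end{lemma}

\begin{proof}
Let $\chi$ be the characteristic polynomial of $\mathbf A$. The kernel $\rho$ lies in the space $V$ of real solutions of $\chi(\partial)f=0$, which is translation invariant and has dimension $m$. Fix $h>0$, and take an Auerbach basis $f_1,\dots,f_m$ of $V$ for the norm of $L^1[0,h]$. Thus $\|f_i\|=1$, and $|f(s)|\le\|f\|\sum_i|f_i(s)|$ for all $f\in V$. Some $s_0\in[0,h]$ has $\sum_i|f_i(s_0)|\le m/h$. Taking $f=\rho(\cdot+t-s_0)$ gives
\[
|\rho(t)|\le\frac mh\int_{t-h}^{t+h}|\rho| .
\]
With $h=\min\{t,T-t\}$, the density of $\nu_\theta$ is at most $\kappa m/\min\{t,T-t\}$. On cells contained in $[1,T-1]$, let $w_k$ be the integral of this bound. On the other cells, of which there are at most three, let $w_k=1$.
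\end{proof}

The next lemma says that only a nearly diagonal matrix can prevent a small envelope. Diagonal submatrices play a similar role in code sparsification \citep{brak}.

\begin{lemma}\label{lem:greedy}
Let $\Theta\subseteq\Theta_{m,q}$ and $\Gamma=4\kappa T\log T$. There are an integer $0\le N\le T^2$, an envelope of mass at most $2+128N\log^3T$, a number $r\in[1,T]$, lags $t_1,\dots,t_N\in[r,2r]$, and kernels $\rho_1,\dots,\rho_N$ of systems in $\Theta_{m,q}$, such that for every $j$,
\begin{equation}\label{eq:diag}
\int_0^T|\rho_j|\le1,\qquad|\rho_j(t_j)|\ge\frac1\Gamma,\qquad\sum_{k\ne j}\frac{|\rho_j(t_k)|}{|\rho_k(t_k)|}\le\frac14 .
\end{equation}
\end{lemma}

\begin{proof}
Start with $w_0=1$ and $w_k=1/T$ for $k\ge1$. At step $j$, stop if $w$ is an envelope. Otherwise choose $\theta_j$ that violates the envelope condition, and write $\nu_j=\nu_{\theta_j}$. Let $E_j$ be the union of the cells with $\nu_j(I_k)>w_k$. Then add $\nu_j(I_k)$ to $w_k$ for every $k$.

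We have $E_j\subseteq[1,T]$ and $\nu_j(E_j)>\eta$. Whenever a cell belongs to $E_j$, its weight is below $1$ and then more than doubles. So each cell belongs to at most $J=\lceil\log_2T\rceil\le2\log T$ of the sets $E_j$. The process thus stops after $N_0\le J(T+1)\le T^2$ steps, with an envelope of mass at most $2+N_0$.

Let $\rho_j$ be the multiple of $\rho_{\theta_j}$ with $\int_0^T|\rho_j|v=1$. This gives the first inequality of \eqref{eq:diag}. Draw each $t_j$ independently from $\nu_j$ conditioned on $E_j$. Then
\[
P\big(|\rho_j(t_j)|<1/\Gamma\big)\le\frac{\kappa T}{\Gamma\eta}=\frac14,\qquad
\E\sum_{k\ne j}\frac{|\rho_j(t_k)|}{|\rho_k(t_k)|}\le\sum_k\frac{\nu_j(E_k)}{\nu_k(E_k)}\le\frac J\eta .
\]
Independently of the lags, keep each index with probability $\alpha=\eta/(16J)$. Call a kept index $j$ \emph{good} if it satisfies the last two inequalities of \eqref{eq:diag}, with the sum running over kept indices. By Markov's inequality, a kept index fails with probability at most $1/4+4\alpha J/\eta=1/2$. Some outcome therefore has at least $\alpha N_0/2$ good indices.

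The interval $[1,T]$ is covered by $J$ dyadic intervals $[r,2r]$. One of them contains the lags of $N\ge\alpha N_0/(2J)\ge N_0/(128\log^3T)$ good indices. Retain only these indices.
\end{proof}

We now remove the decay rates. For purely imaginary exponents, an approximation of this kind appears in \citet{ckps}. We need a version that allows arbitrary negative real parts and repeated eigenvalues.

\begin{lemma}\label{lem:approx}
Let $\rho$ be the kernel of a stable system of dimension $m$ with at most $q$ frequencies, all in $[-W,W]$, and suppose $\int_0^{1/2}|\rho|\le1$. Let $\zeta\in(0,1)$, $V=m(4m+5)^m$ and $h=1+\log(V/\zeta)$. There are integers $\omega_1,\dots,\omega_q\in[-W-1,W+1]$ and complex polynomials $P_1,\dots,P_q$ of degree at most $\lceil50h\rceil$ such that
\[
\Big|\rho(s)-\sum_{a=1}^qP_a(s)e^{\ii\omega_as}\Big|\le\zeta\qquad(1\le s\le2).
\]
The absolute values of all the coefficients of the $P_a$ sum to at most $Ve^{5h}$.
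\end{lemma}

\begin{proof}
Let $\Phi$ be the distribution function of a sum of $m+1$ independent variables, each uniform on $[0,1/(2m+2)]$. Then $\Phi\in C^m$, $\Phi=0$ on $(-\infty,0]$, $\Phi=1$ on $[1/2,\infty)$, and $|\Phi^{(k)}|\le(4m+4)^k$ for $k\le m$. Let $\chi$ be the characteristic polynomial of the system. The Leibniz rule gives
\[
0=\Phi\,\chi(\partial)\rho=\sum_{k=0}^m\frac{(-1)^k}{k!}\chi^{(k)}(\partial)\big(\Phi^{(k)}\rho\big).
\]
Take Laplace transforms, divide by $\chi$, and invert. For $s\ge1$ we obtain
\begin{equation}\label{eq:contour}
\rho(s)=\sum_{k=1}^m\frac{(-1)^{k-1}}{2\pi\ii}\oint\frac{\chi^{(k)}(\lambda)}{k!\,\chi(\lambda)}\int_0^{1/2}e^{\lambda(s-s')}\Phi^{(k)}(s')\rho(s')\,ds'\,d\lambda .
\end{equation}
As the contour we take the boundary of the union of the unit discs centered at the eigenvalues $\lambda_1,\dots,\lambda_m$. Its length is at most $2\pi m$. The fraction $\chi^{(k)}/(k!\chi)$ is the $k$th elementary symmetric polynomial in the numbers $1/(\lambda-\lambda_i)$, so on the contour its modulus is at most $\binom mk$. Hence \eqref{eq:contour} expresses $\rho(s)$ as the integral of $e^{\lambda(s-s')}$ against a complex measure in $(\lambda,s')$. This measure does not depend on $s$, and its total variation is at most $V$.

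Let $s\in[1,2]$. If $\operatorname{Re}\lambda<-2h$, then $|e^{\lambda(s-s')}|\le e^{-h}$, and we replace this function by zero. For the remaining $\lambda$, let $\omega_1,\dots,\omega_q$ be the integers nearest to the frequencies, with repetitions if needed. We can write $\lambda=\ii\omega_a+\lambda'$ for some $a$, with $|\lambda'|\le2h+3/2\le4h$. Then
\[
e^{\lambda(s-s')}=e^{\ii\omega_as}\,e^{-\lambda s'}\,e^{\lambda's},\qquad|e^{-\lambda s'}|\le e^h .
\]
Replace $e^{\lambda's}$ by its Taylor polynomial of degree $D=\lceil50h\rceil$. The remainder is at most $\sum_{k>D}(8eh/k)^k\le2^{-D}\le e^{-2h}$, and the absolute values of the coefficients sum to at most $e^{4h}$. In both cases $e^{\lambda(s-s')}$ changes by at most $e^{-h}$. Integrating gives total error at most $Ve^{-h}\le\zeta$ and the stated bound on the coefficients.
\end{proof}

\begin{lemma}\label{lem:pir}
The integer $N$ of Lemma \ref{lem:greedy} satisfies $N\le\PIR_q(C_0\ell^2)$ for an absolute constant $C_0\ge1$.
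\end{lemma}

\begin{proof}
Assume $N\ge1$. Put $s_k=t_k/r\in[1,2]$ and $\zeta=1/(16N\Gamma)$. Apply Lemma \ref{lem:approx} to each kernel $s\mapsto\rho_j(rs)$, with $W=T^2$. Here $h=O(\ell)$. We obtain integers $\omega_{ja}$ and polynomials $P_{ja}(s)=\sum_{l=0}^Dc_{jal}s^l$, with $D=O(\ell)$ and $\sum_{a,l}|c_{jal}|\le e^{O(\ell)}$.

For an integer $Q$, choose integers $n_k$ with $|s_k-2\pi n_k/Q|\le\pi/Q$. Define characters of $\Z_Q$ by $e_k(\omega)=\exp(2\pi\ii n_k\omega/Q)$. Then $|e_k(\omega_{ja})-e^{\ii\omega_{ja}s_k}|\le\pi(T^2+1)/Q$. So for a suitable $Q\le e^{O(\ell)}$,
\begin{equation}\label{eq:round}
\Big|\sum_aP_{ja}(s_k)e_k(\omega_{ja})-\rho_j(t_k)\Big|\le2\zeta\qquad\text{for all }j,k .
\end{equation}
None of these objects depends on the database, and they are all public.

To retrieve $b_j$, the user draws $u$ uniformly from $\Z_Q$ and sends $u+\omega_{ja}\bmod Q$ to server $a$. Each query is uniform, so the scheme is private. On the query $\omega$, a server returns
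\[
F_l(\omega)=\sum_{k=1}^N\frac{b_k}{\rho_k(t_k)}\,s_k^l\,e_k(\omega),\qquad0\le l\le D.
\]
The user computes
\[
e_j(-u)\sum_{a,l}c_{jal}F_l(u+\omega_{ja})=\sum_k\frac{b_k\,e_j(-u)e_k(u)}{\rho_k(t_k)}\sum_aP_{ja}(s_k)e_k(\omega_{ja}).
\]
By \eqref{eq:round} and \eqref{eq:diag}, this differs from $b_j$ by at most $2\zeta N\Gamma+1/4=3/8$.

Rounding the answers to precision $e^{-O(\ell)}$ adds an error of at most $1/16$, so the user still always recovers $b_j$. Since $|F_l|\le N\Gamma2^D\le e^{O(\ell)}$, each rounded number takes $O(\ell)$ bits. A query takes $O(\ell)$ bits, and an answer takes $O(\ell^2)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:env}, it suffices to find, for each entry of \eqref{eq:Lambda}, an envelope for which $\log(S+2)$ is at most a constant times that entry. For the first entry take $w_k=1$ for all $k$. For the second use Lemma \ref{lem:nik}. Neither requires a condition on the eigenvalues. For the third, Lemmas \ref{lem:greedy} and \ref{lem:pir} give
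\[
S\le2+128\,\PIR_q(C_0\ell^2)\log^3T,
\]
and $\log T\le\lfloor\ell^2\rfloor\le\PIR_q(C_0\ell^2)$.
\end{proof}

\section{Proof for Theorem \ref{thm:real}}\label{app:real}

We use a standard consequence of the lower tail bound for Rademacher sums \citep{ms}. There is $c_0\in(0,1]$ such that, for independent uniform signs $\sigma_{ij}$,
\begin{equation}\label{eq:rad}
\E\max_{j\le N}\Big|\frac1n\sum_{i=1}^n\sigma_{ij}\Big|\ge c_0\sqrt{\frac{\log(2N)}n}\qquad\text{whenever }n\ge\log(2N).
\end{equation}
Fix $\eps=c_0/50$ and $c_1=c_0/3$.

We say that $(m,q,T,\kappa)$ \emph{resolves $N$ lags} if there exist a continuous $v:[0,T]\to[1,\kappa]$, a $1$-Lipschitz function $\phi:[0,T]\to\R$, distinct integers $k_1,\dots,k_N$ in the range of $\phi$, and systems $\theta_1,\dots,\theta_N\in\Theta_{m,q}$ with nonzero kernels, such that
\begin{equation}\label{eq:resolve}
\int\min\{1,|\phi(t)-k_j|\}\,d\nu_{\theta_j}(t)+\nu_{\theta_j}\{\rho_{\theta_j}<0\}\le\eps\qquad(1\le j\le N).
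\end{equation}
Systems of smaller dimension are padded with unobserved real modes. One lag is always resolved, by $v=1$, $\phi=0$ and $\rho(t)=e^{-t}$.

\begin{lemma}\label{lem:lower}
If $(m,q,T,\kappa)$ resolves $N$ lags, then $\frac13\log(2N)$ is attainable.
\end{lemma}

\begin{proof}
Let $(\xi_k)_{k\in\Z}$ be independent, equal to $0$ with probability $1/2$ and to each of $\pm\sqrt2$ with probability $1/4$. Define
\[
X(k+s)=\xi_k\cos(\pi s/2)+\xi_{k+1}\sin(\pi s/2)\qquad(k\in\Z,\ 0\le s\le1).
\]
This process is centered and $\pi$-Lipschitz, has variance $1$, and satisfies $|X|\le2$. Put $x(T-t)=v(t)X(\phi(t))$. Then Assumption \ref{ass} holds with $(\sigma,L,H)=(2,\pi,1)$.

Scale $\theta_j$ by a positive factor so that $\psi(\{\theta_j\})=1$. Write $f_j=f_{\theta_j}(x)$ and $X_j=\xi_{k_j}$. Since $|X(\phi(t))-X_j|\le4\min\{1,|\phi(t)-k_j|\}$, condition \eqref{eq:resolve} gives
\[
|f_j-X_j|\le4\eps,\qquad|f_j^2-X_j^2|\le16\eps .
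\]

\emph{Property (G).} With $y=0$ the gap scales as $R^2$, so take $R=1$. Suppose $n\ge\log(2N)$. The variables $X_j^2-1$ are independent uniform signs. Applying \eqref{eq:rad} to them, and Hoeffding's maximal inequality to $f_j^2-X_j^2$, gives
\[
\E\max_j|(\E_n-\E)f_j^2|\ge(c_0-16\sqrt2\,\eps)\sqrt{\frac{\log(2N)}n}\ge\frac{c_0}2\sqrt{\frac{\log(2N)}n}.
\]
If $n<\log(2N)$, use only $N'=\lfloor e^n/2\rfloor$ of the systems. Then $n/2\le\log(2N')\le n$, and the bound is at least $c_0/3$.

\emph{Property (L).} Choose $t_j$ with $\phi(t_j)=k_j$. Let $y_j$ be $x(T-t_j)/(\sqrt2v(t_j))$ clipped to $[-1,1]$. Almost surely $y_j=X_j/\sqrt2$, so the SSM $f_j/\sqrt2$ has risk at most $8\eps^2<1/200$.

Condition on the training inputs and on the randomness of the algorithm. As $j$ varies, the training labels take at most $3^n$ values, so the algorithm outputs at most $3^n$ predictors. The $X_j$ are orthonormal. For any nonzero square-integrable predictor $g$,
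\[
\E(g-y_j)^2\ge\frac12\Big(1-\frac{(\E gX_j)^2}{\E g^2}\Big),\qquad\sum_j\frac{(\E gX_j)^2}{\E g^2}\le1 .
\]
Any other predictor has risk at least $1/2$. The risk of the algorithm, averaged over $j$, is therefore at least $\frac12(1-3^n/N)$. If $1\le n\le\frac13\log(2N)$, then $N\ge2\cdot3^n$, and this average is at least $1/4$. Removing the conditioning, some $j$ has expected risk at least $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
We give three families of positive kernels with real eigenvalues. A family is ignored if its size $N$ is less than $1$.

\emph{The length.} Let $a=\eps/4$, $N=\lfloor a\log T\rfloor$, $v=1$ and $\phi(t)=a\log(1+t)$. For $1\le j\le N$, take $k_j=j$ and $\rho_j(t)=e^{-t/r_j}$, where $r_j=e^{j/a}\le T$. Then $\nu_{\theta_j}$ is the law of $r_jE$, with $E$ a standard exponential variable, conditioned on an event of probability at least $1/2$. We have
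\[
\phi(r_jE)-j=a\log(1/r_j+E),\qquad\log E\le\log(1/r_j+E)\le E .
\]
Since $\E(\log E)_-\le1$ and $\E E=1$, the left side of \eqref{eq:resolve} is at most $4a=\eps$.

\emph{The dimension.} Let $N=\lfloor\frac12\min\{\eps\sqrt m,T\}\rfloor$, $v=1$ and $\phi(t)=t$. Take $k_j=j$ and $\rho_j(t)=t^{m-1}e^{-mt/j}$, which is realized by a Jordan block of size $m$. Then $\nu_{\theta_j}$ is a Gamma law with mean $j$ and standard deviation $j/\sqrt m$, conditioned on $[0,T]$. That interval has probability at least $1/2$ by Markov's inequality. So the left side of \eqref{eq:resolve} is at most $2j/\sqrt m\le\eps$.

\emph{The variance range.} Let $a=\eps/10$, $N+1=\lfloor\min\{T,a\sqrt{2\log\kappa}\}\rfloor$, $\phi(t)=t$ and $k_j=j$. Take
\[
v(t)=\exp\frac{(N+1)^2-(N+1-t)_+^2}{2a^2}\in[1,\kappa],\qquad\rho_j(t)=\exp\Big(-\frac{(N+1-j)t}{a^2}\Big).
\]
The function $g=\log(\rho_jv)$ has derivative $(j-\min\{t,N+1\})/a^2$, so it is concave. Thus $g(t)-g(j)$ equals $-(t-j)^2/(2a^2)$ when $|t-j|\le1$, and is at most $-|t-j|/(2a^2)$ otherwise. It follows that
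\[
\int_0^T|t-j|e^{g(t)-g(j)}dt\le2a^2+8a^4\le10a^2,\qquad\int_0^Te^{g(t)-g(j)}dt\ge a .
\]
The left side of \eqref{eq:resolve} is at most $10a=\eps$.

Let $N$ be the largest of these three sizes and $1$. Then $\log(2N)$ is at least a constant times each of $\log\log T$, $\min\{\log T,\log m\}$ and $\min\{\log T,\log\log(e\kappa)\}$. Since $\log(\kappa T)\le\log(e\kappa)\log T$, Lemma \ref{lem:lower} gives the first claim. Sharpness follows from \eqref{eq:one}, because $\log(C_0\ell^2)\le C(\log m+\log\log(\kappa T))$.
\end{proof}

\section{Proof for Theorem \ref{thm:complex}}\label{app:complex}

We quote the following result of \citet{grolmusz}, in the form used by \citet{efremenko} and \citet{dvirgopi}.

\begin{lemma}[Grolmusz]\label{lem:grol}
Let $M$ be a product of $r\ge2$ distinct primes. There are $c_M>0$ and a set $S\subseteq\Z_M\setminus\{0\}$ of size $2^r-1$ such that, for all large $d$, $\Z_M^d$ contains an $S$-matching family of size at least $\exp\big(c_M(\log d)^r/(\log\log d)^{r-1}\big)$.
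\end{lemma}

The next lemma turns a family of vectors into a variance profile.

\begin{lemma}\label{lem:embed}
Let $M\ge2$, and let $u_j,u_j'\in\{0,\dots,M-1\}^d$ satisfy $\langle u_j,u_j'\rangle\equiv0\pmod M$ for $1\le j\le N$. Let $g$ be a real trigonometric polynomial of period $1$ and degree at most $D$, where $D\ge1$, with $|g|\le G$. Suppose that for some $0<\vartheta\le1/D$,
\[
g\ge1\ \text{ on }[-\vartheta,\vartheta],\qquad|g|\le\frac\eps{30N}\ \text{ within distance $\vartheta$ of }\frac{\langle u_j,u_k'\rangle}M\ \text{ for all }j\ne k .
\]
Then $(m,q,T,\kappa)$ resolves $N$ lags whenever $m\ge q\ge2D+1$ and
\[
\log\min\{\kappa,T\}\ge C\big(d\log(dM/\vartheta)+\log G\big).
\]
\end{lemma}

\begin{proof}
Put $Q=M\lceil4d/\vartheta\rceil$, $T_0=Q^{d+1}$, $a=\eps/2$ and $A=30GT_0/(a\eps)$. For large $C$, the last hypothesis ensures $T\ge T_0$ and $\kappa\ge1+A$. Define
\[
t_k=1+\sum_{i=1}^du_{ki}'Q^i,\qquad\omega_j=\frac1M\sum_{i=1}^du_{ji}Q^{-i}\le\frac2Q .
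\]
The conditions on $g$ force the $u_k'$ to be distinct. So the $t_k$ are distinct integers in $[1,T_0-1]$.

Expand $\omega_j(t_k-1)=\sum_{i,i'}u_{ji'}u_{ki}'Q^{i-i'}/M$. The terms with $i>i'$ are integers, because $M$ divides $Q$. The terms with $i=i'$ sum to $\langle u_j,u_k'\rangle/M$. The terms with $i<i'$ sum to at most $2dM/Q$. Hence, for $|t-t_k|\le1$,
\begin{equation}\label{eq:phase}
\operatorname{dist}\Big(\omega_jt-\frac{\langle u_j,u_k'\rangle}M,\ \Z\Big)\le\frac{2dM+4}Q\le\vartheta .
\end{equation}

Take $\phi(t)=t$, $k_j=t_j$, and
\[
v(t)=1+A\sum_{k=1}^N\Big(1-\frac{|t-t_k|}a\Big)_+,\qquad\rho_j(t)=e^{-t/T_0}g(\omega_jt).
\]
The peaks have disjoint supports, so $1\le v\le\kappa$. The kernel $\rho_j$ is realized by a real system of dimension $2D+1$, with eigenvalues $-1/T_0+2\pi\ii l\omega_j$ for $|l|\le D$. Its frequencies have modulus at most $4\pi D/Q\le\pi/2$.

Split $\int_0^T|\rho_j|v$ according to the terms of $v$, and apply \eqref{eq:phase}. The $j$th peak contributes at least $Aa/e$. On its support, $\rho_j>0$ and $|t-t_j|\le a$. The other peaks together contribute at most $Aa\eps/30$. The constant term contributes at most $GT_0=Aa\eps/30$. So the complement of $[t_j-a,t_j+a]$ has $\nu_{\theta_j}$-mass at most $2e\eps/30\le\eps/5$. The left side of \eqref{eq:resolve} is at most $a+2\eps/5<\eps$.
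\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complex}]
One lag is always resolved. By Lemma \ref{lem:lower}, we may therefore assume that each quantity to be attained is larger than any given constant, at the cost of decreasing $c$, $c_\gamma$ or $c_r$.

\emph{A construction for (i) and (ii).} We combine Euclidean matching vectors, in the spirit of \citet{dgy}, with an error-correcting code. Let $B,d\ge2$ be integers. A Hamming ball of radius $d/8$ in $\{0,\dots,B-1\}^d$ has at most $2^{0.55d}B^{d/8}\le B^{3d/4}$ points. So a greedy choice gives words $w_1,\dots,w_N$ at pairwise Hamming distance at least $d/8$, with $B^{d/4}\le N\le B^d$. Put $M=2dB^2$, and reduce the vectors
\[
u_j=(\|w_j\|^2,\,-2w_j,\,1),\qquad u_j'=(1,\,w_j,\,\|w_j\|^2)
\]
modulo $M$. They have dimension $d+2$, and $\langle u_j,u_k'\rangle\equiv\|w_j-w_k\|^2\pmod M$. For $j\ne k$, the ratio $\|w_j-w_k\|^2/M$ lies in $[1/(16B^2),1/2]$.

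Let $g(s)=2\cos^{2D}(\pi s)$, with $D=\lceil CB^4d\log B\rceil$ and $\vartheta=1/(32D)$. On $[-\vartheta,\vartheta]$ we have $g\ge2(1-D\pi^2\vartheta^2)\ge1$. A point within $\vartheta$ of one of the ratios has distance at least $1/(32B^2)$ from $\Z$. At such a point, for large $C$,
\[
0\le g\le2\exp\Big(-\frac{\pi^2D}{1024B^4}\Big)\le\frac\eps{30B^d}.
\]
By Lemma \ref{lem:embed}, there is an absolute constant $C_1$ such that
\begin{equation}\label{eq:code}
\text{at least $B^{d/4}$ lags are resolved if }q\ge C_1B^4d\log B\text{ and }\Delta\ge C_1d\log(dB).
\end{equation}

\emph{Part (ii).} Apply \eqref{eq:code} with $B=2$ and $d=\lfloor c\min\{q,\Delta/\log\Delta\}\rfloor$ for a small $c$. Then use Lemma \ref{lem:lower}.

\emph{Part (i).} We first attain $c_\gamma\Delta$, for which we may assume that $\Delta$ is large in terms of $\gamma$. Take $d=\lfloor c\Delta/\log\Delta\rfloor$ and $B=\lceil d^{\gamma/5}\rceil$. For small $c$, the second condition of \eqref{eq:code} holds. The first holds because $C_1B^4d\log B\le Cd^{1+4\gamma/5}\log d\le\Delta^{1+\gamma}$. We obtain $\log N\ge(\gamma/20)d\log d\ge c_\gamma\Delta$, as required. Now
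\[
\min\{\log T,\log(\kappa m\log T)\}\le\Delta+\min\{\log T,\log(m\log T)\}.
\]
A constant multiple of the last term is attainable by Theorem \ref{thm:real}, since $\Theta_{m,1}\subseteq\Theta_{m,q}$. Using the larger of the two terms proves (i).

\emph{Part (iii).} Fix $M$ and $S$, and consider any $S$-matching family of size $N$ in $\Z_M^d$. Its vectors $u_j'$ are distinct, so $N\le M^d$. Put
\[
g(s)=2\operatorname{Re}\prod_{l\in S}\frac{e^{2\pi\ii s}-e^{2\pi\ii l/M}}{1-e^{2\pi\ii l/M}} .
\]
This polynomial has degree at most $|S|$, equals $2$ at $0$, and vanishes at $l/M$ for $l\in S$. Both $|g|$ and $|g'|$ are bounded in terms of $M$. So Lemma \ref{lem:embed} applies with $\vartheta=c_M'/N$ for a small $c_M'>0$, and
\begin{equation}\label{eq:mv}
\text{$N$ lags are resolved if }q\ge2|S|+1\text{ and }\Delta\ge C_Md^2 .
\end{equation}
Let $M$ be the product of the first $r$ primes and $d=\lfloor\sqrt{\Delta/C_M}\rfloor$. Lemmas \ref{lem:grol} and \ref{lem:lower} complete the proof.
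\end{proof}

\section{Proof for Proposition \ref{prop}}\label{app:prop}

\begin{proof}
(a) Every attainable number is $O(\bar\Lambda)$. For fixed $m$ and $\kappa=T$ we have $\ell=O(\log T)$. So $N=\PIR_m(C_0\ell^2)$ satisfies $\log N\ge c(\log T)^a$ for arbitrarily large $T$. The corresponding scheme has communication $O(\ell^2)=O((\log N)^{2/a})$.

(b) Take a matching family of size $N$ in $\Z_6^d$. Here $|S|\le5$. By \eqref{eq:mv} and Lemma \ref{lem:lower}, $\frac13\log(2N)$ is attainable for $(11,11,T,T)$ with $\log T=Cd^2$. Comparing (G) with the assumed upper bound as $n\to\infty$ gives $\log N=O(d^{2a})$.
\end{proof}

\end{document}
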